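# Two-Stage Bandits Without Regular Discounting

Claude

*Autonomous unpublished manuscript*

A known arm and an unknown arm may both be used during a first stage, whose responses are weighted by a factor $\beta$. One arm must then be adopted for the rest of a random horizon. Clayton and Witmer (1988) showed, for dichotomous responses, that the known arm is not needed in the first stage if the discount sequence is regular. We replace regularity by a weaker explicit condition which, for responses in $[0,1]$, is necessary and sufficient at every $\beta$. Two converses are also proved within the dichotomous model: an exact one for a class of horizons, and a quantitative one for arbitrary horizons.

*Key words and phrases.* Two-stage bandit, optimal stopping, regular discounting, random horizon.

## 1. Introduction

Suppose that two arms are available for a random number $N$ of pulls. The experimenter begins in a first stage, where either arm may be chosen at each pull. After a number $K$ of pulls, which may depend on the data, a second stage begins and one arm is used from then on. A first-stage response is multiplied by $\beta\in[0,1]$, and a second-stage response counts in full. The aim is to maximize the expected total.

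Responses lie in $[0,1]$, and the two arms and $N$ are mutually independent. Arm 1 gives independent responses with known mean $\theta_1$. The responses $Y_1,Y_2,\ldots$ of arm 2 are independent given their common distribution, which has prior $\pi$ and mean $\theta_2$. We call $\pi$ a *Bernoulli prior* if the $Y_k$ take only the values 0 and 1. A strategy is *direct* if it never pulls arm 1 in the first stage. When a direct strategy is optimal, the bandit reduces to a stopping problem.

For $\beta=1$ and Bernoulli priors, Berry and Fristedt (1979) found that this reduction is always possible exactly when the discount sequence is regular. [General responses are treated in Berry and Fristedt (1985), Chapter 5.] Clayton and Witmer (1988) proved that regularity remains sufficient for $\beta<1$, and observed that it is then no longer necessary. Related work has varied the model, allowing delayed responses [Eick (1988)] or restless arms [Fryer and Harms (2015)], or studying regret when rewards change at commitment [Jiang, Tang and Zhang (2026)]. We know of no earlier characterization for $0<\beta<1$.

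Our main result, Theorem 2.2, gives one for every $\beta$ and every horizon with finite mean. Its sufficiency part strictly improves the theorem of Clayton and Witmer in their own model, and it covers some horizons whose mean residual life is unbounded. Its necessity part uses priors that are in general not Bernoulli. Converses that use only Bernoulli priors are given in Section 3.

## 2. β-regular discount sequences

Let $N\ge1$ have finite mean, and put
$$\alpha_n=P(N\ge n),\qquad \gamma_n=\sum_{k\ge n}\alpha_k,\qquad \alpha_\infty=\gamma_\infty=0 .$$
The discount sequence is $A=(\alpha_1,\alpha_2,\ldots)$. Its *tails* are the sequences $(\alpha_n,\alpha_{n+1},\ldots)$ with $\alpha_n>0$; up to scale, these are again discount sequences. If $\tau_n$ is the $n$th response under a strategy $\tau$, the expected utility is
$$u(\tau)=E\Big\{\beta\sum_{n\le K}\alpha_n\tau_n+\sum_{n>K}\alpha_n\tau_n\Big\}.$$

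Let $V_n(\pi)$ be the maximal utility from time $n$ on, starting in the first stage with prior $\pi$. Let $W_n(\pi)$ be the maximum over direct strategies. Write $\mu=E(\theta_2\mid\pi)$, and let $\pi'$ be the posterior after one pull of arm 2. Then
$$V_n(\pi)=\max\big\{\gamma_n\max(\theta_1,\mu),\ \ \beta\alpha_n\mu+EV_{n+1}(\pi'),\ \ \beta\alpha_n\theta_1+V_{n+1}(\pi)\big\},\tag{2.1}$$
and $W_n$ satisfies the same recursion with the third term deleted. Since $0\le W_n\le V_n\le\gamma_n\to0$, both values are attained by always choosing a maximizing term. Thus a direct optimal strategy exists if and only if $V_1(\pi)=W_1(\pi)$. This equality can fail.

**EXAMPLE 2.1.** Let $A=(1,0.2,0.2,0,\ldots)$, $\beta=0.95$ and $\theta_1=0.1$, and let $\theta_2\in\{0,1\}$ have mean $0.075$. Adopting arm 1 at once yields $0.14$. Testing arm 2 once and then adopting the better arm yields $0.13825$. Pulling arm 1 once before that test yields $0.14275$, so no direct strategy is optimal.

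Following Berry and Fristedt (1979), $A$ is *regular* if $\gamma_n\gamma_{n+2}\le\gamma_{n+1}^2$ for all $n$. Equivalently, $\alpha_j/\alpha_i\ge\gamma_j/\gamma_i$ whenever $i<j$ and $\alpha_i>0$. We weaken this as follows.

**DEFINITION 2.1.** The sequence $A$ is *$\beta$-regular* if
$$\frac{\alpha_j}{\alpha_i}\ \ge\ \beta(2-\beta)\frac{\gamma_j}{\gamma_i}-\beta(1-\beta)\tag{2.2}$$
whenever $i<j$ and $\alpha_i>0$. The *deadline* of $A$ is
$$T=\inf\{n\ge1:\gamma_{n+1}\le(1-\beta)\alpha_n\},\qquad \inf\varnothing=\infty .$$

With $w=\gamma_j/\gamma_i$, the right side of (2.2) is $\beta\{w-(1-\beta)(1-w)\}$. Hence 1-regularity is regularity, and the condition weakens as $\beta$ decreases. It holds, for instance, if the mean residual life $\gamma_n/\alpha_n$ never exceeds $1/\beta$ times any of its earlier values.

The known results are stated next for comparison. They are not used in our proofs.

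**THEOREM 2.1** [Berry and Fristedt (1979); Clayton and Witmer (1988)]. *If $A$ is regular and $0\le\beta\le1$, then a direct optimal strategy exists for all $\theta_1$ and all Bernoulli priors. If $\beta=1$, regularity is also necessary for this conclusion.*

**THEOREM 2.2.** *Let $0\le\beta\le1$.*

(a) *A direct optimal strategy exists for all $\theta_1$ and $\pi$ if and only if (2.2) holds whenever $1\le i<j<T$.*

(b) *A direct optimal strategy exists for all $\theta_1$, all $\pi$ and every tail of $A$ if and only if $A$ is $\beta$-regular.*

We need two lemmas. The first is a sharper form of sufficiency, for fixed $\theta_1$. As in the proofs of Theorem 2.1, a strategy that starts with arm 1 is compared with the strategy obtained by deleting that pull. The new step is to bound the expected gain from entering the second stage. This shows that the original strategy is dominated by an explicit mixture of two others.

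**LEMMA 2.1.** *Fix $\theta_1<1$. Let $\rho=(1-\beta)/(1-\theta_1)$ and $t=\inf\{n:\gamma_{n+1}\le\rho\alpha_n\}$. If*
$$\frac{\alpha_j}{\alpha_i}\ge\beta\Big\{(1+\rho)\frac{\gamma_j}{\gamma_i}-\rho\Big\}\tag{2.3}$$
*whenever $1\le i<j<t$, then $V_1(\pi)=W_1(\pi)$ for all $\pi$.*

**PROOF.** Put $s=1-\theta_1$, so that $\rho s=1-\beta$. By convexity,
$$\max(\theta_1,x)\le\theta_1+sx,\qquad 0\le x\le1.\tag{2.4}$$

Suppose first that $t<\infty$, and let $c=\max(\theta_1,\mu)$. No pull has expected response above $E\max(\theta_1,\theta_2)$, which is at most $(1+s)c$ by (2.4). A strategy that remains in the first stage at time $t$ therefore earns, from then on, at most
$$\beta\alpha_tc+(1+s)\gamma_{t+1}c\le\gamma_tc .$$
Thus it is optimal to end the first stage at time $t$, and $V_t=W_t$.

Next fix $i<t$, with $t$ finite or not. Then $\gamma_i>(1+\rho)\alpha_i$. We claim that (2.3) holds for every $j$ with $i\le j\le\infty$. The cases $j=i$ and $j=\infty$ are immediate. If $t\le j<\infty$, then $\gamma_j\le\alpha_j+\gamma_{t+1}\le\alpha_j+\rho\alpha_i$, and so
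$$(1+\rho)\gamma_j/\gamma_i-\rho\ \le\ \gamma_j/\alpha_i-\rho\ \le\ \alpha_j/\alpha_i .\tag{2.5}$$
This proves the claim.

Let $M_k=E(\theta_2\mid Y_1,\ldots,Y_k)$, with limit $M_\infty$. Let $L\in\{0,1,\ldots,\infty\}$ be a stopping time for the $Y_k$. Let $U_n$ be the utility, starting at time $n$, of making $L$ first-stage pulls of arm 2 and then adopting the arm with the larger posterior mean. The supremum of $U_n$ over $L$ is $W_n(\pi)$. Define
$$D=\max(\theta_1,M_L)-\beta M_L\ge0 .$$
Optional sampling and (2.4) give $ED\le\theta_1+(s-\beta)\mu$.

For $k\ge0$, the expected contribution of the pull at time $n+k$, before multiplication by $\alpha_{n+k}$, is
$$E\{\beta M_{k\wedge L}+DI_{\{L\le k\}}\}=\beta\mu+E\{DI_{\{L\le k\}}\}.$$
Summing, we find $U_n=\beta\mu\gamma_n+E(D\gamma_{n+L})$. Now (2.3), with $j=i+L$, yields
$$\begin{aligned}
\frac{U_i-U_{i+1}}{\alpha_i}&=\beta\mu+E\Big(D\,\frac{\alpha_{i+L}}{\alpha_i}\Big)\\
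&\ge\beta\mu+\beta(1+\rho)\Big(\frac{U_i}{\gamma_i}-\beta\mu\Big)-\beta\rho\{\theta_1+(s-\beta)\mu\}\\
&=\beta(1+\rho)\frac{U_i}{\gamma_i}-\beta\rho\theta_1 .
\end{aligned}$$
The terms in $\mu$ cancel because
$$1-\beta(1+\rho)-\rho(s-\beta)=1-\beta-\rho s=0.\tag{2.6}$$
Put $q=\beta(1+\rho)\alpha_i/\gamma_i$, which lies in $[0,1)$. Rearranging gives
$$\beta\alpha_i\theta_1+U_{i+1}\le(1-q)U_i+q\gamma_i\theta_1\le W_i(\pi).$$
Taking the supremum over $L$, we obtain
$$\beta\alpha_i\theta_1+W_{i+1}(\pi)\le W_i(\pi)\qquad\text{for all }\pi\text{ and all }i<t.\tag{2.7}$$

Finally, let $\Delta_n=\sup_\pi\{V_n(\pi)-W_n(\pi)\}$. For $i<t$, the recursion for $W_i$ and (2.7) show that each of the three terms defining $V_i(\pi)$ in (2.1) is at most $W_i(\pi)+\Delta_{i+1}$. Hence $\Delta_i\le\Delta_{i+1}$. If $t<\infty$, then $\Delta_1\le\Delta_t=0$. If $t=\infty$, then $\Delta_1\le\Delta_n\le\gamma_n\to0$. □

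For necessity we must control the times at which information arrives. A *signal problem* consists of finitely valued random variables $S_1,\ldots,S_d$ and a nonnegative function $\Theta$ of them. Arm 1 has mean 1 and arm 2 has mean $\Theta$. The responses are not observed. Instead, the $k$th pull of arm 2 discloses $S_k$, or nothing if $k>d$. The corresponding values $\hat V_n$ and $\hat W_n$ satisfy the same recursions as before.

The next lemma converts signals into conditionally independent responses by means of the secret-sharing scheme of Shamir (1979). [For another use of secret sharing to build information structures, see He, Sandomirskiy and Tamuz (2021).]

**LEMMA 2.2.** *If $\hat V_1>\hat W_1$ in some signal problem, then $V_1(\pi)>W_1(\pi)$ for some $\theta_1$ and $\pi$.*

**PROOF.** Let $H\ge1$ be an upper bound for $\Theta$. Take a large prime $p>\max(H,d+1)$, and identify the range of each $S_k$ with a subset of the field $\mathbb F_p$. Let $f_k$ be a polynomial over $\mathbb F_p$ of degree at most $k-1$ with constant term $S_k$. All other coefficients of $f=(f_1,\ldots,f_d)$ are taken uniform, independent of one another and of the signals.

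Given $f$, let $B_1,\xi_1,B_2,\xi_2,\ldots$ be independent, with $B_n$ Bernoulli with mean $\Theta/p$ and $\xi_n$ uniform on $\mathbb F_p\setminus\{0\}$. Fix an injection $e:\mathbb F_p^{d+1}\to[0,1]$ and set
$$Z_n=(\xi_n,f_1(\xi_n),\ldots,f_d(\xi_n)),\qquad Y_n=(1-p^{-2})B_n+p^{-2}e(Z_n),\qquad\theta_1=1/p .$$
The $Y_n$ are independent and identically distributed given $f$, so they define a prior $\pi$. Observing $Y_n$ is equivalent to observing $(B_n,Z_n)$, and $|p\theta_2-\Theta|\le1/p$.

In $u(\tau)$, each response may be replaced by the mean of the arm pulled. So, up to an error of at most $\gamma_1/p$, the quantity $p\,u(\tau)$ is the expected utility of $\tau$ when the arms pay 1 and $\Theta$. That total payoff is bounded by $H\gamma_1$.

Now modify the law of the observations. Keep the law of $f$ and, given $f$, condition on the event that $B_1=\cdots=B_d=0$ and $\xi_1,\ldots,\xi_d$ are distinct. The joint law changes by at most $dH/p+d^2/(p-1)$ in total variation. Thus $p\,u(\tau)$ differs from the utility in the modified problem by $O(1/p)$, uniformly in $\tau$.

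The values of $f_k$ at $k$ distinct nonzero points determine $f_k$, and hence $S_k$. Its values at fewer than $k$ such points are independent and uniform, whatever the signals are. Also, the $f_k$ are independent given the signals. So in the modified problem, the posterior law of $(S_1,\ldots,S_d)$ after $n$ pulls of arm 2 is its conditional law given $S_1,\ldots,S_{n\wedge d}$. The modified problem therefore has the same recursions and values as the signal problem. It follows that $pV_1(\pi)\to\hat V_1$ and $pW_1(\pi)\to\hat W_1$ as $p\to\infty$. □

**PROOF OF THEOREM 2.2.** Assume the condition in (a). If $\theta_1=1$, it is optimal to adopt arm 1 at once. If $\theta_1<1$, then $\rho\ge1-\beta$, and so $t\le T$. The right side of (2.3) is nonincreasing in $\rho$ and equals that of (2.2) at $\rho=1-\beta$. Lemma 2.1 now gives sufficiency.

For necessity, suppose that (2.2) fails for some $i<j<T$. Write $a=\alpha_j/\alpha_i$ and $w=\gamma_j/\gamma_i<1$. Choose $H>1$ so large that, with $s=1-1/H$ and $\rho=(1-\beta)/s$,
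$$a<\beta\{(1+\rho)w-\rho\}\tag{2.8}$$
and
$$s\gamma_{n+1}>(1-\beta)\alpha_n\qquad\text{for all }n<i.\tag{2.9}$$

We first use (2.8) to construct a signal problem with $\hat V_i>\hat W_i$. Since $a\ge0$, (2.8) implies $sw>(1-\beta)(1-w)$. Hence
$$m=\frac{1-w}{\beta(1-w)+sw}\in(0,1),\qquad c=1+(s-\beta)m>0,\qquad \beta m+cw=1 .$$
Let $\Theta\in\{0,H\}$ have mean $m$. Let the first $j-i-1$ signals be constant, and let $S_{j-i}=\Theta$.

Let $\sigma$ be the strategy that pulls arm 2 until $\Theta$ is disclosed and then adopts the better arm. Since $E\max(1,\Theta)=1+sm$, its utility from time $n$ is $\beta m\gamma_n+c\gamma_{n+j-i}$. At $n=i$ this equals $\gamma_i$. A direct strategy that stops sooner earns at most $\gamma_i$, because $m<1$, and nothing is gained by stopping later. Thus $\hat W_i=\gamma_i$.

On the other hand, one first-stage pull of arm 1 followed by $\sigma$ earns
$$\gamma_i+\alpha_i(\beta-\beta m-ca).$$
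By (2.8) and the identity (2.6),
$$\beta m+ca<\beta m+\beta(1+\rho)(1-\beta m)-\beta\rho\{1+(s-\beta)m\}=\beta .$$
Therefore $\hat V_i>\hat W_i$.

We now move this strict inequality back to time 1. Suppose that $n<i$ and that some signal problem has $\hat V_{n+1}-\hat W_{n+1}=\delta>0$. Form a new problem with one extra signal at the start. With probability $\varepsilon$, this signal announces that the old problem follows. Otherwise it discloses a value $\Theta\in\{0,H\}$ drawn from the distribution with mean 1.

As $\varepsilon\to0$, the utility of ending the first stage at time $n$ tends to $\gamma_n$. The utility of pulling arm 2 and then using the best direct strategy tends to $\beta\alpha_n+(1+s)\gamma_{n+1}$, which exceeds $\gamma_n$ by (2.9). For small $\varepsilon>0$, then, $\hat W_n$ is attained by pulling arm 2. Making the same pull and continuing without restriction gains a further $\varepsilon\delta$. So $\hat V_n>\hat W_n$ in the new problem. Downward induction and Lemma 2.2 complete the proof of (a).

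For (b), every tail of a $\beta$-regular sequence is $\beta$-regular, so sufficiency follows from (a). Conversely, suppose that (2.2) fails for a pair $i<j$. Passing to a tail, we may assume $i=1$. The right side of (2.2) is then positive, so
$$\gamma_2\ge\gamma_j>(1-\beta)(\gamma_1-\gamma_j)\ge(1-\beta)\alpha_1 .$$
Thus $T>1$. The calculation (2.5), with $\rho=1-\beta$, shows that (2.2) cannot fail when $j\ge T$. Hence $j<T$, and (a) applies. □

Since $T$ is nondecreasing in $\beta$, the condition in (a) weakens as $\beta$ decreases. Any failure of it is witnessed by finitely many strict inequalities, and it holds at $\beta=0$. The values of $\beta$ for which the bandit is always a stopping problem therefore form a closed interval $[0,\beta^*]$. Theorem 2.1 concerns the case $\beta^*=1$. The next example shows that $\beta^*$ can be large even when no tail of $A$ is regular.

**EXAMPLE 2.2.** Let $N$ be geometric with an unknown stopping probability whose density is $2x$ on $(0,1)$. Then $\alpha_n=2/\{n(n+1)\}$ and $\gamma_n=2/n$. The mean residual life is $n+1$, and $T=\infty$ for $\beta>0$.

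With $w=\gamma_j/\gamma_i=i/j$ we have $\alpha_j/\alpha_i\ge w^2$, with equality in the limit along the pairs $(ki,kj)$. The condition is therefore that
$$w^2\ge\beta(2-\beta)w-\beta(1-\beta)\qquad\text{for }0\le w\le1 .$$
This is equivalent to $\beta(2-\beta)^2\le4(1-\beta)$. Thus $\beta^*=0.704\ldots$.

## 3. Additional results for dichotomous responses

In this section only Bernoulli priors are allowed. Sufficiency in Theorem 2.2 is unaffected, and we examine how much of the converse remains. The first result is exact, for each value of $\theta_1$, when $A$ is regular after its first term. This class contains both examples of Clayton and Witmer (1988).

**THEOREM 3.1.** *Suppose that $(\alpha_2,\alpha_3,\ldots)$ is regular and $0<\theta_1<1$. A direct optimal strategy exists for every Bernoulli prior if and only if*
$$\alpha_2\gamma_1\ge\beta\Big(\gamma_2-\frac{1-\beta}{1-\theta_1}\Big).\tag{3.1}$$
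*For such $A$, a direct optimal strategy exists for all $\theta_1$ and all Bernoulli priors if and only if $A$ is $\beta$-regular.*

**PROOF.** Since $\alpha_1=1$, (3.1) is (2.3) for the pair $(1,2)$. Suppose that it holds. We may assume $\gamma_2>0$, as otherwise $t=1$ in Lemma 2.1. Regularity of the tail gives (2.3) for all pairs with $i\ge2$. For $i=1$ and $j\ge2$, put $r=\gamma_j/\gamma_2\le1$. Then
$$\alpha_j\ge r\alpha_2\ge\beta\{(1+\rho)\gamma_j/\gamma_1-r\rho\}\ge\beta\{(1+\rho)\gamma_j/\gamma_1-\rho\},$$
and Lemma 2.1 applies.

If (3.1) fails, then (2.8) holds with $(i,j)=(1,2)$ and $H=1/\theta_1$. The signal problem constructed from (2.8) has $\hat V_1>\hat W_1$. After its utilities are multiplied by $\theta_1$, it is exactly the Bernoulli bandit in which $\theta_2\in\{0,1\}$ has mean $m\theta_1$.

For the last assertion, let $\theta_1\downarrow0$ in (3.1) and repeat the first paragraph with $\rho=1-\beta$. This gives $\beta$-regularity. The reverse implication is part of Theorem 2.2. □

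It follows that no smaller function of $\gamma_j/\gamma_i$ can serve as the lower bound in (2.2) wherever that bound is positive, even for Bernoulli priors. Indeed, suppose that $0<w<1$ and $0<a<\beta(2-\beta)w-\beta(1-\beta)$. Then $a<w$, so there is a sequence that is geometric from its second term, with $\alpha_2=a$ and $\gamma_2/\gamma_1=w$. By Theorem 3.1, direct strategies are suboptimal for this sequence under some $\theta_1$ and some Bernoulli prior.

**EXAMPLE 3.1.** For $A=(1,b,b,0,\ldots)$ with $0<b<\frac12$, Clayton and Witmer (1988), Example 2.2, give a sufficient bound on $\beta$ that tends to 0 with $b$. By Theorem 3.1, a direct optimal strategy exists for all $\theta_1$ and all Bernoulli priors exactly when
$$\beta\le\tfrac12\big(1-2b+\sqrt{1+12b^2}\big).$$
This bound is never below $\frac12+1/\sqrt6=0.908\ldots$. For their Example 2.1, where $P(N=1)=0.9$ and $P(N=10)=0.1$, the exact bound is $(0.1+\sqrt{0.77})/2=0.488\ldots$.

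For arbitrary $A$, part (b) of Theorem 2.2 holds for Bernoulli priors up to an explicit change in $\beta$. Define
$$g(\beta)=\max\{\beta^4/320,\ 1-6\sqrt{1-\beta}\}.$$
Note that $g(\beta)>0$ for $\beta>0$, and that $g(\beta)\to1$ as $\beta\to1$.

**THEOREM 3.2.** *Let $0<\beta\le1$. If a direct optimal strategy exists for all $\theta_1$, all Bernoulli priors and every tail of $A$, then $A$ is $g(\beta)$-regular.*

**PROOF.** Pairs with $\alpha_j=0$ satisfy (2.2) trivially, so fix $i<j$ with $\alpha_j>0$. Let $a=\alpha_j/\alpha_i$ and $w=\gamma_j/\gamma_i$. For $0<y\le1$, put
$$h=\beta y\alpha_i/\gamma_i\in(0,1),\qquad \frac1{m_0}=1+\frac{h\gamma_{i+1}}{\beta\alpha_i}=1+y-\frac h\beta .$$
Take $0<m<m_0$ and $0<\theta_1<h$. Let $\theta_2\in\{0,h\}$ have mean $\mu=m\theta_1$. A single success is then conclusive, as in the exponential bandits of Keller, Rady and Cripps (2005).

Let $\pi_0$ be the posterior after one failure. Then $(1-\mu)\pi_0\le\pi$ as measures. Utilities are nonnegative, so $(1-\mu)V_{i+1}(\pi_0)\le V_{i+1}(\pi)$. Consequently,
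$$\beta\alpha_i\mu+EV_{i+1}(\pi')\le\mu(\beta\alpha_i+h\gamma_{i+1})+V_{i+1}(\pi)<\beta\alpha_i\theta_1+V_{i+1}(\pi).$$
A first-stage pull of arm 2 at time $i$ is thus strictly suboptimal. Since some direct strategy is optimal and $\mu<\theta_1$, we must have $V_i(\pi)=\theta_1\gamma_i$.

Compare this value with the following strategy. Pull arm 1 in the first stage at times $i,\ldots,j-1$. Then pull arm 2, adopting it after the first success, and adopting arm 1 if $\ell$ failures come first. With $q_k=(1-h)^k$, the first success occurs at time $j+k$ with probability $m\theta_1q_k$, for $0\le k<\ell$. The utility of this strategy is at most $\theta_1\gamma_i$. Divide that inequality by $\theta_1$, let $\theta_1\downarrow0$, and then let $m\uparrow m_0$. The result is
$$\sum_{k=0}^{\ell-1}\big\{m_0q_k(\beta\alpha_{j+k}+h\gamma_{j+k+1})-\alpha_{j+k}\big\}\le(1-\beta)(\gamma_i-\gamma_j).\tag{3.2}$$

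We have $m_0q_k\beta\le1$, $\alpha_{j+k}\le\alpha_j$ and $\gamma_{j+k+1}\ge\gamma_j-(k+1)\alpha_j$. So the $k$th summand is at least
$$m_0\alpha_i\big[q_k\{\beta a+\beta yw-(k+1)ha\}-a/m_0\big].$$
Moreover, $(k+1)hq_k\le1-q_k+h$ and $1/m_0\le1+y-h$. The summand is therefore at least $m_0\alpha_i(q_kR-C)$, where
$$R=\beta yw+(1+\beta)a,\qquad C=(2+y)a .$$

If $R>C$, let $\ell$ be the number of $k\ge0$ with $q_kR>C$. Since $hq_k=q_k-q_{k+1}$ and $R-C/x$ increases with $x$,
$$h\sum_{k<\ell}(q_kR-C)\ge\int_{C/R}^1\Big(R-\frac Cx\Big)dx=R-C-C\log\frac RC\ge(\sqrt R-\sqrt C)^2 .$$
The last step uses $\log x\le2(\sqrt x-1)$. Combining this with (3.2) and $1/m_0\le1+y$ gives
$$\sqrt R-\sqrt C\le\sqrt{\beta y(1+y)(1-\beta)(1-w)},$$
which is also true if $R\le C$. Put $z=a/w$ and $v=(1-w)/w$. We have shown that, for all $0<y\le1$,
$$\sqrt{\beta y+(1+\beta)z}-\sqrt{(2+y)z}\le\sqrt{\beta y(1+y)(1-\beta)v}.\tag{3.3}$$

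If $\beta=1$, this gives $z\ge1$, which is regularity. Now let $\beta<1$, and suppose that the pair $(i,j)$ violates $b$-regularity, where $0<b<1$. This means that $z<b\{1-(1-b)v\}$, so
$$z<b,\qquad(1-b)v<1-z.\tag{3.4}$$
We show that this is impossible for either of the values in the definition of $g$.

First let $b=\beta^4/320$ and $y=\beta/2$. By (3.4),
$$(1+y)(1-\beta)v\le\frac{1-\beta/2}{1-\beta/4}\le(1-\beta/8)^2 .$$
Hence (3.3) gives $(\beta/\sqrt2)(\beta/8)\le\sqrt{5z/2}$. This says that $z\ge b$, contrary to (3.4).

Next let $b=1-\eta$, where $\eta=6\sqrt{1-\beta}<1$, and let $y=1$. Put $\delta=1-z$, so that $\delta>\eta$ and $v<\delta/\eta$ by (3.4). The left side of (3.3) is
$$\frac{\delta-(1-\beta)(1+z)}{\sqrt{\beta+(1+\beta)z}+\sqrt{3z}}\ \ge\ \frac{\delta-\eta^2/18}{2\sqrt3}\ \ge\ \frac{17\delta}{36\sqrt3}\ >\ \frac\delta4 .$$
The right side is at most $\sqrt{\eta\delta/18}<\delta/4$. This is again a contradiction. □

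Theorems 2.2 and 3.2 together identify the horizons for which some positive $\beta$ makes the Bernoulli bandit a stopping problem from every starting time. They are exactly those that are $b$-regular for some $b>0$.

Not every horizon qualifies. If $\alpha_n$ is asymptotically proportional to $1/(n\log^2n)$ and $j=\lceil i^{3/2}\rceil$, then $\alpha_j/\alpha_i\to0$ while $\gamma_j/\gamma_i\to2/3$. So (2.2) fails for every $\beta>0$.

## 4. Discussion

In a clinical trial, a first-stage pull of arm 1 treats a patient with the standard therapy while keeping the trial open. This can be worthwhile if the arrival of more patients would indicate that many others are to follow. In (2.2), $\alpha_j/\alpha_i$ is the chance of reaching patient $j$ from patient $i$, and $\gamma_j/\gamma_i$ is the share of the expected remaining patients who come at or after $j$. Postponement can pay only when that chance is small and that share is large. In particular, the share must exceed $(1-\beta)/(2-\beta)$, however small the chance may be.

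The responses constructed in Lemma 2.2 are arbitrarily close to being dichotomous. The same proof works with the dichotomous responses $B_n$ if $Z_n$ is recorded alongside as an auxiliary observation. Lemma 2.1 is unaffected by such observations, since the posterior means still form a martingale. Theorem 2.2 is therefore also an exact characterization for success–failure trials in which auxiliary data may be collected on the new treatment.

When only successes and failures are seen, we have found the exact boundary for the sequences of Theorem 3.1, but not for arbitrary $A$. In general, the condition for all tails lies between $\beta$-regularity and $g(\beta)$-regularity. The constants in $g$ have not been optimized.

## References

BERRY, D. A. and FRISTEDT, B. (1979). Bernoulli one-armed bandits—arbitrary discount sequences. *Ann. Statist.* **7** 1086–1105.

BERRY, D. A. and FRISTEDT, B. (1985). *Bandit Problems: Sequential Allocation of Experiments.* Chapman and Hall, London.

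CLAYTON, M. K. and WITMER, J. A. (1988). Two-stage bandits. *Ann. Statist.* **16** 887–894.

EICK, S. G. (1988). The two-armed bandit with delayed responses. *Ann. Statist.* **16** 254–264.

FRYER, R. and HARMS, P. (2015). Two-armed restless bandits with imperfect information: Stochastic control and indexability. arXiv:1506.07291.

HE, K., SANDOMIRSKIY, F. and TAMUZ, O. (2021). Private private information. arXiv:2112.14356.

JIANG, P., TANG, W. and ZHANG, R. (2026). Experimentation and commitment under reward shifts. arXiv:2607.23432.

KELLER, G., RADY, S. and CRIPPS, M. (2005). Strategic experimentation with exponential bandits. *Econometrica* **73** 39–68.

SHAMIR, A. (1979). How to share a secret. *Comm. ACM* **22** 612–613.
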